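# When Do the Data Determine the Regression Slope?

Claude

*Autonomous unpublished manuscript*

**Abstract:** An infinite sample from a simple linear regression need not determine the slope if the explanatory values $x_i$ tend to zero, as they do in the limit model for a heavy-tailed explanatory variable. We study such designs for iid errors with an arbitrary distribution. The sample confines the slope to a Lebesgue null set if and only if an explicit integral diverges. Divergence implies the existence of a consistent estimator for every error distribution if and only if the $x_i$, arranged by decreasing modulus, satisfy $\inf_n (x_{n+1}^2+x_{n+2}^2+\cdots)/(nx_n^2)>0$. If this fails, there is a continuous error density, arbitrarily close to the normal, for which any two slopes can be told apart with certainty although no consistent estimator exists. For a bounded Lipschitz loss, a single estimator attains in the limit, for every error distribution, the minimax risk for known error distribution. In the Poisson point process model of Balkema and Embrechts with tail index $\xi$, the slope is undetermined precisely when $\xi>1/2$ and the error has a density whose square root lies in the Sobolev space $H^{1/(2\xi)}$.

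**Keywords:** adaptive estimation; consistency; Hellinger distance; Kakutani dichotomy; Pareto distribution; Poisson point process

## 1. Introduction

Consider the simple linear regression

$$Y_i=b+ax_i+Y_i^*,\qquad i=1,2,\dots \tag{1}$$

The errors $Y_i^*$ are iid with distribution $F$. No density, symmetry or moment is assumed. We ask whether the slope $a$ can be read off from the infinite sample.

It can if the $x_i$ have no finite limit (Proposition 1). So let them converge. We may take the limit to be zero and absorb $b$ in the error. This is the situation created by heavy tails. A Pareto sample of size $n$ with tail index $\xi$ is, up to a scale factor of order $n^\xi$, the set of the $n$ largest points of a Poisson point process whose $i$th point is asymptotic to $i^{-\xi}$. Balkema and Embrechts (2018) attach the responses to these points, obtain a point process $N_a$ in the half plane, and ask whether its realizations determine $a$. They show that the answer is negative for $\xi>1/2$ and several classes of smooth positive densities. They show that it is positive for certain local irregularities, such as a jump in the density when $\xi\le1$.

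We answer their question for all $F$, as part of a theory for general sequences $|x_1|\ge|x_2|\ge\cdots>0$ with limit zero. If $F$ has a density $f$, let $\mu$ be the probability measure with density $|\widehat{\sqrt f}(\omega)|^2/2\pi$, where the hat denotes the Fourier transform. Set

$$I=\int\sum_i\min(1,\omega^2x_i^2)\,\mu(d\omega). \tag{2}$$

Set $I=\infty$ if $F$ has no density. There are four results.

- For every such sequence and every $F$, the sample confines the slope to a Lebesgue null set if and only if $I=\infty$ (Theorem 1).
- The null set may be replaced by a single point, for every $F$ with $I=\infty$, if and only if
$$c_0:=\inf_n\frac{x_{n+1}^2+x_{n+2}^2+\cdots}{n\,x_n^2}>0. \tag{3}$$
If (3) fails, a third kind of behaviour occurs for suitable errors. The distributions of the sample for different slopes are pairwise singular, and yet the slope cannot be estimated consistently (Theorems 2 and 3).
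- Knowledge of $F$ is of no use in the limit. For a bounded Lipschitz loss, one sequence of estimators attains, for every $F$, the minimax risk of a statistician who knows $F$ and sees the whole infinite sample (Theorem 4).
- The process $N_a$ determines $a$ unless $\xi>1/2$ and $F$ has a density with $\int|\omega|^{1/\xi}d\mu<\infty$. The same condition decides whether an estimator based on a Pareto sample can beat the rate $n^{-\xi}$ uniformly in $a$ (Theorems 5 and 6).

The classical theory of consistency in linear models assumes regular errors. For errors with finite variance, consistency of least squares is governed by a sum of squares of the explanatory values (Drygas 1976; Lai et al. 1978). Li (1984) describes the linear functionals that admit any consistent estimator, under regularity conditions on the error.

For arbitrary errors the closest work is Shepp (1965). He shows that an iid sequence is singular with respect to its translate by $(x_i)$ if $\sum x_i^2=\infty$. He also shows that a positive density with finite Fisher information is what is needed for equivalence under all square summable translates. Chatterji and Mandrekar (1977) study the admissible translates further, and the Fourier form of the Hellinger distance used below is standard in this literature. These results rest on Kakutani (1948) and concern two slopes at a time. Estimation concerns a continuum of slopes.

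Le Cam (1973) and Birgé (1983) pass from pairs to estimators under a bound on the metric dimension. Without such a bound the passage may fail. There are abstract examples in Mauldin et al. (1983), and finite sample examples for a location parameter, with a density depending on the sample size, in Compton and Valiant (2025). Condition (3) says exactly for which regression designs the passage is valid for all errors.

Adaptation to an unknown density goes back to Stone (1975) and Bickel (1982). Koul and Pflug (1990) adapt Pitman-type estimators in explosive autoregression, where the limit experiment is not Gaussian, under conditions on the density. Compton and Schramm (2026) give finite sample bounds for sub-Gaussian designs and mixtures of symmetric log-concave errors. Theorem 4 is asymptotic, but it puts no condition on $F$.

Section 2 fixes notation and contains two lemmas. Section 3 treats null sets. Sections 4 and 5 treat the designs which do and do not satisfy (3). Section 6 constructs the estimator, and Section 7 returns to the Poisson point process. Conclusions are drawn in Section 8. The Appendix contains the perturbation on which Section 5 rests.

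## 2. Background

We first dispose of the easy case.

**Proposition 1.** *If the sequence $(x_i)$ in (1) has no finite limit, there is a sequence of estimators which converges almost surely to $a$ for all $a$, $b$ and $F$.*

**Proof.** There are $\delta>0$ and infinitely many disjoint pairs of indices whose $x$-values differ by at least $\delta$. Let $S_j$ be the slope of the line through the $j$th pair of sample points. The variables $S_j-a$ are independent, symmetric and tight. Hence, for $s>0$, the expectations
$$\mathbb E\arctan(S_j-a+s)=-\mathbb E\arctan(S_j-a-s)$$
have a positive lower bound. By the strong law, the root $t$ of $\sum_{j\le n}\arctan(S_j-t)=0$ eventually lies within $s$ of $a$. □

**Definition 1.** *A* design *is a real sequence $x=(x_i)$ with $|x_1|\ge|x_2|\ge\cdots>0$ and $x_i\to0$. It is* thick *if it satisfies (3), and* thin *otherwise.*

A design with $\sum x_i^2=\infty$ is thick. For $x_i=i^{-\xi}$ with $\xi>1/2$, the quotient in (3) tends to $1/(2\xi-1)$, so this design is thick too. For $x_i=2^{-i}$ the quotient is $1/(3n)$, and the design is thin.

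From now on $x$ is a design and $Y_i=ax_i+Y_i^*$. Write $P_a$ for the distribution of $Y=(Y_1,Y_2,\dots)$. An estimator is a Borel function of $Y$. Until Section 6 it may depend on $F$.

**Definition 2.** *The slope is* determined *if some estimator $A$ satisfies $P_a\{A=a\}=1$ for all $a\in\mathbb R$.*

### 2.1. Hellinger Distance

Let $F_s$ denote $F$ shifted over $s$, and put

$$h^2(s)=1-\int\sqrt{dF\,dF_s},\qquad \Psi(t)=\sum_ih^2(tx_i).$$

The Hellinger affinity of product measures is the product of the affinities. That of $P_a$ and $P_{a+t}$ therefore lies between $1-\Psi(t)$ and $e^{-\Psi(t)}$. So the two distributions are singular if $\Psi(t)=\infty$, and the total variation distance satisfies

$$\|P_a-P_{a+t}\|\le\sqrt{2\Psi(t)}. \tag{4}$$

The analogous bound holds for any two product measures. If $F_{tx_i}$ is equivalent to $F$ for all $i$ and $\Psi(t)<\infty$, then $P_a$ and $P_{a+t}$ are equivalent (Kakutani 1948). If the Fisher information $\mathrm{FI}(f)$ is finite, then $h^2(s)\le s^2\,\mathrm{FI}(f)/8$.

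If $F$ has a density, Plancherel's theorem gives

$$h^2(s)=\int(1-\cos\omega s)\,\mu(d\omega). \tag{5}$$

Define, for $r>0$,

$$\Phi(u)=\sum_i\min(1,u^2x_i^2),\qquad I(r)=\int\Phi(r\omega)\,\mu(d\omega),$$

with $I(r)=\infty$ if there is no density. Then $I=I(1)$. Since $\Phi(ru)\le\max(1,r^2)\Phi(u)$, finiteness of $I(r)$ does not depend on $r$. Note that $I<\infty$ implies $\sum x_i^2<\infty$.

**Lemma 1.** *The bound $\Psi(t)\le2I(|t|)$ holds for $t\ne0$. If $I=\infty$, then $\Psi(t)=\infty$ for almost every $t$.*

**Proof.** The bound follows from (5) and $1-\cos u\le2\min(1,u^2)$.

Suppose $F$ has no density. Choose a Lebesgue null set $B$ with $F(B)=p>0$. Since $\int F_s(B)\,ds=0$, we have $F_s(B)=0$ for almost every $s$. For these $s$,
$$h^2(s)\ge1-\sqrt{1-p}. \tag{6}$$
Hence $\Psi=\infty$ almost everywhere.

Suppose $F$ has a density and some set $\{\Psi\le M\}$ has positive measure. The function $\sqrt\Psi$ is even and subadditive. By Steinhaus' theorem, $\Psi\le4M$ on an interval $[0,r]$. Now (5) and the inequality $1-(\sin u)/u\ge\min(1,u^2)/7$ give
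$$4M\ge\frac1r\int_0^r\Psi(t)\,dt\ge I(r)/7.$$
So $I<\infty$. □

### 2.2. Risk

Fix a *loss* $\ell:\mathbb R\to[0,1]$ which is even, has Lipschitz constant $L$, is non-decreasing on $[0,\infty)$, and vanishes at zero and nowhere else. The truncated square $\min(1,u^2)$ is an example. The minimax risk and the Bayes risk for the uniform prior on $[-T,T]$ are

$$\mathcal R=\inf_A\sup_a\mathbb E_a\ell(A-a),\qquad \mathcal B_T=\inf_A\frac1{2T}\int_{-T}^T\mathbb E_a\ell(A-a)\,da .$$

We write $\mathcal R(F)$ or $\mathcal R(x,F)$ when necessary. By Fubini's theorem, randomized estimators do not lower $\mathcal B_T$.

Put $V=Y_1^*/x_1$ and let $W$ be the sequence with terms
$$W_i=Y_i-x_iY_1/x_1=Y_i^*-Vx_i.$$
It is observable and does not depend on $a$. The next lemma is the usual averaging argument for a location parameter (Girshick and Savage 1951).

**Lemma 2.** *The minimax risk is $\mathcal R=\inf_g\mathbb E\,\ell(V-g(W))$, the infimum being over Borel functions, and*
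$$\mathcal R-\mathbb E\min(1,|V|/T)\le\mathcal B_T\le\mathcal R. \tag{7}$$
*The slope is determined if and only if $\mathcal R=0$. This is the case if there is a consistent sequence of estimators.*

**Proof.** Denote the infimum by $\mathcal R'$. The estimator $Y_1/x_1-g(W)$ has error $V-g(W)$ for all $a$. Hence $\mathcal B_T\le\mathcal R\le\mathcal R'$.

Given an estimator $A$, set $g_u(w)=u-A(w+ux)$. Since $Y=W+(V+a)x$, the error of $A$ is $V-g_{V+a}(W)$. The substitution $u=V+a$ gives
$$\int_{-T}^T\ell(A-a)\,da\ge\int_{-T}^T\ell(V-g_u(W))\,du-\min(2T,|V|).$$
Take expectations to find $\mathcal B_T\ge\mathcal R'-\mathbb E\min(1,|V|/T)$. Letting $T\to\infty$ proves $\mathcal R=\mathcal R'$ and (7).

If the slope is determined, or a consistent sequence exists, then $\mathcal B_T=0$ for all $T$, so $\mathcal R=0$. Conversely, if $\mathcal R=0$, choose $g_k$ with risk below $2^{-k}$. The losses are summable, so $Y_1/x_1-g_k(W)\to a$ almost surely. □

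Theorem 4 will show that $\mathcal R=0$ in turn yields consistent estimators based on the first $n$ observations.

## 3. Null Sets

A *confidence set* is a Borel set $\mathcal C\subset\mathbb R^\infty\times\mathbb R$, with sections $\mathcal C(y)\subset\mathbb R$. Call it *null* if all its sections have Lebesgue measure zero. At this level of precision there is a dichotomy for every design.

**Theorem 1.** *Let $x$ be a design and $F$ any distribution.*

*(a) If $I=\infty$, there is a null confidence set with $P_a\{a\in\mathcal C(Y)\}=1$ for all $a$.*

*(b) If $I<\infty$, then $a\mapsto P_a$ is continuous in total variation, and every null confidence set has $P_a\{a\in\mathcal C(Y)\}=0$ for almost every $a$. In particular the slope is not determined.*

*(c) The distributions $P_a$ are all equivalent if and only if $I<\infty$ and $f>0$ almost everywhere.*

**Proof.** (a) If $F$ has no density, take the null set $B$ from the proof of Lemma 1. Let $\mathcal C(y)$ consist of the $t$ for which $y_i-tx_i\in B$ for some $i$. This set is null, and it contains $a$ almost surely.

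If $F$ has density $f$, write
$$p_n(t)=\prod_{i\le n}f(y_i-tx_i). \tag{8}$$
Say that $s$ *beats* $t$ if $p_n(s)>0$ for all $n$ and $p_n(t)/p_n(s)\to0$. Let $\mathcal C(y)$ be the set of those $s$ which beat almost every $t$. By Fubini's theorem this defines a Borel set $\mathcal C$.

Under $P_a$ the sequence $\sqrt{p_n(t)/p_n(a)}$ is a non-negative supermartingale. Its expectation tends to zero if $\Psi(t-a)=\infty$, and then $a$ beats $t$ almost surely. By Lemma 1 and Fubini's theorem, $a\in\mathcal C(Y)$ almost surely.

For almost every pair $(s,t)$ in $\mathcal C(y)\times\mathcal C(y)$, both $s$ beats $t$ and $t$ beats $s$. No pair has this property. Hence $\mathcal C(y)$ is null.

(b) By dominated convergence $I(r)\to0$ for $r\to0$. Continuity follows from Lemma 1 and (4). Hence all $P_a$ are absolutely continuous with respect to $Q=\sum2^{-k}P_{a_k}$, where $(a_k)$ is dense in $\mathbb R$. For a null confidence set, $\int Q\{y:a\in\mathcal C(y)\}\,da=0$. This gives the claim.

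(c) Sufficiency follows from Lemma 1 and Kakutani's theorem. If the $P_a$ are equivalent, then $\Psi$ is finite everywhere, so $I<\infty$. Moreover, $F$ is then equivalent to all its shifts, hence to its convolution with a normal distribution, and hence to Lebesgue measure. □

## 4. Thick Designs

A null set is far from being a point. To locate the slope one has to reject all distant values at once, and for this the evidence $\Psi(t)$ against a wrong value has to grow with the distance $|t|$. A thick design ensures such growth whatever the error distribution. At every scale, a fixed share of the information comes from points which are so close to the vertical axis that they still respond linearly to a change in the slope.

**Lemma 3.** *Let the design be thick with $\sum x_i^2<\infty$, and put $\gamma=c_0/(1+c_0)$. For $u>0$ and $s\ge1$,*
$$\sum_i(1-\cos ux_i)\ge\tfrac25\gamma\,\Phi(u),\qquad \Phi(su)\ge s^{2\gamma}\Phi(u).$$

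**Proof.** Let $n$ be the number of indices with $u|x_i|>1$, and put $S=u^2\sum_{i>n}x_i^2$. Then $\Phi(u)=n+S$. By (3), $S\ge c_0n$, so $S\ge\gamma\Phi(u)$. The first inequality follows from $1-\cos v\ge2v^2/5$ for $|v|\le1$. The function $\Phi$ is continuous and piecewise smooth, with $u\Phi'(u)=2S\ge2\gamma\Phi(u)$. This gives the second. □

Suppose the design is thick and $I<\infty$. Then $I(r)$ is continuous and increases strictly from $0$ to $\infty$. Define $\rho$ by $I(\rho)=1$. This number is the accuracy with which the slope can be known.

**Proposition 2.** *Let the design be thick and $I<\infty$. For $\epsilon\in(0,1/2)$ there is a constant $C$, depending only on $\epsilon$ and $c_0$, with the following properties. Some estimator satisfies $P_a\{|A-a|>C\rho\}\le\epsilon$ for all $a$. Every estimator satisfies $\sup_aP_a\{|A-a|\ge\rho/C\}\ge1/2-\epsilon$.*

The estimator is a median of the square root of the likelihood. The use of the square root in such bounds is familiar from Ibragimov and Has'minskii (1981) and Walker and Hjort (2001).

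**Proof.** Rescale the design so that $\rho=1$. This does not change $c_0$. Lemmas 1 and 3 and Equation (5) give
$$\Psi(t)\le2|t|^{2\gamma}\quad(|t|\le1),\qquad \Psi(t)\ge\tfrac25\gamma|t|^{2\gamma}\quad(|t|\ge1). \tag{9}$$
The second claim follows from (4), applied to two slopes at distance $2/C$.

For the first claim, let $A$ be the smallest median of the measure $\sqrt{p_n(t)}\,dt$ on the window $|t-Y_1/x_1|\le w$, with $p_n$ as in (8). Put $A=Y_1/x_1$ if the mass is zero or infinite. The distribution of $A-a$ does not depend on $a$, so take $a=0$. The process $\Lambda(t)=\sqrt{p_n(t)/p_n(0)}$ satisfies
$$\mathbb E\Lambda(t)\le e^{-\Psi_n(t)},\qquad \mathbb E(\Lambda(t)-1)^2\le2-2\,\mathbb E\Lambda(t)\le2\Psi(t),$$
where $\Psi_n$ is the sum of the first $n$ terms of $\Psi$. Let $0<\tau\le1\le C$ and consider the three events
$$|V|\le w-1,\qquad \int_{-\tau}^\tau\Lambda(t)\,dt\ge\tau,\qquad \int_{C<|t|\le2w}\Lambda(t)\,dt<\tau .$$
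On the first event the window contains $[-\tau,\tau]$ and lies in $[-2w,2w]$, so its mass is almost surely finite. If all three occur, more than half of this mass lies in $[-C,C]$, and so $|A|\le C$.

If the second event fails, the average of $(\Lambda-1)^2$ over $[-\tau,\tau]$ exceeds $1/4$. By (9) this has probability at most $16\tau^{2\gamma}$. The third event fails with probability at most $\tau^{-1}\int_{C<|t|\le2w}e^{-\Psi_n(t)}dt$. The limit of this bound for $n\to\infty$ does not exceed
$$\tau^{-1}\int_{|t|>C}\exp(-\tfrac25\gamma|t|^{2\gamma})\,dt .$$
Choose $\tau$ and then $C$, depending only on $\gamma$ and $\epsilon$, so that these two expressions are at most $\epsilon/4$. Then choose $w$, and finally $n$, sufficiently large. □

The constant $C$ does not depend on $F$. This allows us to reach every distribution with $I=\infty$ by blurring the data slightly.

**Theorem 2.** *Let the design be thick and $F$ any distribution. The slope is determined if and only if $I=\infty$.*

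**Proof.** Necessity is Theorem 1(b). Assume $I=\infty$.

First let $\sum x_i^2<\infty$. Add independent $N(0,\sigma^2)$ variables to the observations, and mark the quantities belonging to the new error distribution by a subscript $\sigma$. A common convolution does not increase the Hellinger distance, so $h_\sigma^2(s)\le s^2/(8\sigma^2)$. Hence $\Psi_\sigma$ is finite everywhere, and $I_\sigma<\infty$ by Lemma 1.

The Hellinger distance is lower semicontinuous under weak convergence of its two arguments. By Fatou's lemma and Lemma 1, for almost every $t>0$,
$$\liminf_{\sigma\to0}2I_\sigma(t)\ge\liminf_{\sigma\to0}\Psi_\sigma(t)\ge\Psi(t)=\infty .$$
Therefore $\rho_\sigma\to0$. Proposition 2 gives randomized estimators whose risk is at most $\epsilon+\ell(C\rho_\sigma)$ for all $a$. Let $\sigma\to0$ and then $\epsilon\to0$. We find $\mathcal B_T=0$ for all $T$, and Lemma 2 applies.

Now let $q_n=\sum_{i\le n}x_i^2\to\infty$. The function $m(s)=\mathbb E\arctan(Y_1^*+s)$ has a positive continuous derivative. The sum
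$$\sum_{i\le n}x_i\bigl(\arctan(Y_i-tx_i)-m(0)\bigr)$$
decreases strictly in $t$ and changes sign. At $t=a\pm\epsilon$ its expectation has sign $\mp$ and absolute value at least $cq_n$, for some $c>0$ independent of $n$. Its variance is at most $\pi^2q_n$. By Chebyshev's inequality its root is consistent, and Lemma 2 applies. □

## 5. Thin Designs

In a thin design there are indices $N$ at which the first $N$ points outweigh all the rest. Add to the error density a faint oscillation whose wavelength is much smaller than $|x_N|$, but so large that the later points do not notice a change in the slope. The first $N$ points then carry strong evidence for the true slope against any given rival. However, they react to the slope on a very fine scale, and every interval of slopes contains values that fit the oscillation well by chance. Averaged over an interval, the evidence disappears.

The following lemma makes this precise. It is proved in the Appendix. Let $\mathcal S$ be the class of positive $C^1$ densities with finite Fisher information.

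**Lemma 4.** *Let the design be thin, $f\in\mathcal S$, and $T,k,\epsilon>0$. There exist $N$ and $\tilde f\in\mathcal S$ such that*

*(a) $\tilde f=f$ outside $[0,1]$, and $\sup|\tilde f-f|\le\epsilon$;*

*(b) $\sum_{i\le N}h_{\tilde f}^2(tx_i)\ge k+1$ whenever $|t|\ge1/k$;*

*(c) $\mathcal B_T(\tilde f)\ge\mathcal B_T(f)-\epsilon$.*

We now superpose infinitely many such oscillations. The idea resembles the construction of Riesz products and of multiplicative chaos (Kahane 1985), where a product of fluctuating factors tends to zero at each given point but retains its mass on intervals.

**Theorem 3.** *Let the design be thin, $f_0\in\mathcal S$ and $\epsilon\in(0,1)$. There is a continuous density $f$ with $|f/f_0-1|\le\epsilon$ for which the distributions $P_a$, $a\in\mathbb R$, are pairwise singular and*
$$\mathcal R(f)\ge\mathcal R(f_0)-\epsilon .$$
*Here $\mathcal R(f_0)>0$. Thus for small $\epsilon$ no consistent estimator of the slope exists.*

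**Proof.** A thin design is square summable. So $\Psi_{f_0}$ is finite everywhere, and $\mathcal R(f_0)>0$ by Lemma 1, Theorem 1(b) and Lemma 2. By (7) choose $T$ with $\mathcal B_T(f_0)\ge\mathcal R(f_0)-\epsilon/2$.

Apply Lemma 4 for $k=1,2,\dots$ to obtain $N_k$ and $f_k$ from $f_{k-1}$, with a tolerance $\epsilon_k$ that satisfies
$$\epsilon_k\le2^{-k}\min\Bigl\{\frac\epsilon2,\ \epsilon\min_{[0,1]}f_0,\ \frac1{4N_1^2},\dots,\frac1{4N_{k-1}^2}\Bigr\}.$$
The $f_k$ converge uniformly and in $L^1$ to a continuous density $f$. It satisfies $|f/f_0-1|\le\epsilon$ and $\|f-f_k\|_1\le1/(4N_k^2)$. For every $s$,
$$|h_f^2(s)-h_{f_k}^2(s)|\le2\|\sqrt f-\sqrt{f_k}\|_2\le2\|f-f_k\|_1^{1/2}\le1/N_k .$$
By Lemma 4(b), $\Psi_f(t)\ge k$ for $|t|\ge1/k$. Hence $\Psi_f(t)=\infty$ for all $t\neq0$, and the $P_a$ are pairwise singular.

Every estimator is a limit in probability, under the mixture $(2T)^{-1}\int_{-T}^TP_a\,da$, of estimators which depend on finitely many observations. The Bayes risk of such an estimator is continuous in the error density for the $L^1$ norm. So $\mathcal B_T$ is upper semicontinuous, and
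$$\mathcal R(f)\ge\mathcal B_T(f)\ge\limsup_k\mathcal B_T(f_k)\ge\mathcal B_T(f_0)-\epsilon/2\ge\mathcal R(f_0)-\epsilon .\qquad\square$$

**Example 1.** Take $x_i=2^{-i}$ and let $f_0$ be the normal density. For the density $f$ of Theorem 3, a statistician who is offered two slopes will pick the right one with certainty. By Theorem 1 she can even name a null set that contains the slope. Asked for a number, she does no better, up to $\epsilon$, than she would for normal errors.

**Corollary 1.** *For a design the following are equivalent.*

1. *The design is thick.*
2. *For every $F$ with $I=\infty$, the slope is determined.*
3. *For every $F$ for which the $P_a$ are pairwise singular, the slope is determined.*

**Proof.** The first implies the second by Theorem 2. Pairwise singularity forces $I=\infty$ by Theorem 1(b), so the second implies the third. The third implies the first by Theorem 3. □

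## 6. One Estimator for All Error Distributions

The points close to the vertical axis are almost a sample from $F$. One may use them to try out candidate estimators, and then apply the best candidate to the points further out. This is empirical risk minimization over a slowly growing list. No estimate of a density is needed.

An estimator is *equivariant* if adding $tx_i$ to $Y_i$ for all $i$ adds $t$ to the estimate.

**Theorem 4.** *Fix a loss $\ell$ as in Section 2.2. There are equivariant estimators $\hat a_n$, Borel functions of the points $(x_i,Y_i)$, $i\le n$, such that for every design and every distribution $F$*
$$\mathbb E_a\,\ell(\hat a_n-a)\to\mathcal R(x,F).$$
*There is also one Borel function $A(x,y)$ such that $A(x,Y)=a$ almost surely for all $a$, whenever $x$ and $F$ are such that the slope is determined.*

**Proof.** Fix functions $g_1,g_2,\dots$ on $\mathbb R^\infty$ with the following properties. The function $g_j$ depends on the first $j$ coordinates only, and has Lipschitz constant at most $j$ for the maximum norm. Every continuous function of finitely many coordinates is a locally uniform limit of functions $g_j$. To obtain such a sequence, enumerate a countable dense family of Lipschitz functions and insert the zero function where necessary.

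Under any probability distribution on $\mathbb R^\infty$, every Borel function is a limit in probability of functions $g_j$. By Lemma 2,
$$\mathcal R=\inf_jr_j,\qquad r_j=\mathbb E\,\ell(V-g_j(W)).$$
Write $r_j=\mathbb E\,\varphi_j(Y_1^*,\dots,Y_j^*)$, where
$$\varphi_j(e)=\ell\Bigl(e_1/x_1-g_j\bigl((e_i-x_ie_1/x_1)_{i\le j}\bigr)\Bigr).$$
This function takes values in $[0,1]$ and has Lipschitz constant at most $L(1/|x_1|+2j)$.

For $n<6$ put $\hat a_n=Y_1/x_1$. For $n\ge6$ put $m=\lfloor n/2\rfloor$, and let $k$ be the largest integer with
$$1\le k\le n^{1/4},\qquad k^2|x_m|\le|x_{k+1}|.$$
Then $k<m$, and $k\to\infty$ for $n\to\infty$. Form the residuals
$$Z_i=Y_i-x_iY_{k+1}/x_{k+1}=Y_i^*-x_iY_{k+1}^*/x_{k+1},\qquad m<i\le n.$$
Divide them into $\lfloor m/k\rfloor$ disjoint blocks of length $k$, discarding any that are left. For $j\le k$ let $\hat r_j$ be the average of $\varphi_j$ over the blocks, using the first $j$ entries of each block. Let $\hat\jmath$ be the first index at which $\hat r_j$ is minimal, and define
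$$\hat a_n=Y_1/x_1-g_{\hat\jmath}(W).$$
This estimator is equivariant.

Put $D_n=\max_{j\le k}|\hat r_j-r_j|$. Since $|Z_i-Y_i^*|\le|Y_{k+1}^*|/k^2$, replacing $Z_i$ by $Y_i^*$ changes each $\hat r_j$ by at most $L(1/|x_1|+2k)|Y_{k+1}^*|/k^2$. This tends to zero in probability. After the replacement $\hat r_j$ has mean $r_j$, and the sum of the $k$ variances is at most $k/\lfloor m/k\rfloor\to0$. Hence $D_n\to0$ in probability. Since $D_n\le1$, also $\mathbb ED_n\to0$.

The index $\hat\jmath$ depends only on the errors with index above $k$. The variables $V-g_j(W)$, $j\le k$, depend only on the first $k$ errors. By independence,
$$\mathcal R\le\mathbb E_a\,\ell(\hat a_n-a)=\mathbb E\,r_{\hat\jmath}\le\min_{j\le k}r_j+2\,\mathbb ED_n\to\mathcal R .$$

For the last claim, average $\varphi_j$ over consecutive blocks of length $j$ of the sequence $Y$ itself. Since $Y_i-Y_i^*=ax_i\to0$, the averages converge almost surely to $r_j$. So each $r_j$ almost surely equals a Borel function of $(x,Y)$ that does not involve $F$. If $\mathcal R=0$, let $j(s)$ be the first index with $r_j<2^{-s}$. As in Lemma 2, the limit of $Y_1/x_1-g_{j(s)}(W)$ for $s\to\infty$ is almost surely $a$. Let $A$ be this limit, and zero where it is not defined. □

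## 7. The Poisson Point Process Model

Let $U_1<U_2<\cdots$ be the points of a standard Poisson point process on $(0,\infty)$, independent of the errors. For $\xi>0$ put $X_i=U_i^{-\xi}$ and $\lambda=1/\xi$. The process $N_a$ has the points $(X_i,aX_i+Y_i^*)$. Denote its distribution by $\pi_a$, and set

$$J=\int_0^\infty h^2(s)\,\lambda s^{-\lambda-1}\,ds .$$

If $F$ has no density, then $J=\infty$ by (6). Otherwise (5) gives
$$J=\int_0^\infty(1-\cos u)\,\lambda u^{-\lambda-1}du\cdot\int|\omega|^\lambda\,\mu(d\omega).$$
So $J<\infty$ if and only if $\xi>1/2$ and $F$ has a density whose square root lies in the Sobolev space $H^{1/(2\xi)}$.

**Theorem 5.** *Let $\xi>0$ and let $F$ be any distribution.*

*(a) If $J=\infty$, then $a$ is almost surely a Borel function of $N_a$. This function does not depend on $F$ or $\xi$.*

*(b) If $J<\infty$, then $\|\pi_a-\pi_{a+t}\|\le\sqrt{2J|t|^\lambda}$, and $N_a$ does not determine $a$.*

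*(c) The distributions $\pi_a$ are all equivalent if and only if $J<\infty$ and $f>0$ almost everywhere.*

**Proof.** Condition on the design $(X_i)$. Almost surely $X_i\sim i^{-\xi}$. For $\xi\le1/2$ the sum of squares diverges. For $\xi>1/2$ the quotient in (3) tends to $1/(2\xi-1)$, and $\Phi(u)\sim u^\lambda\,2\xi/(2\xi-1)$ for $u\to\infty$. In both cases the design is thick, and $I=\infty$ if and only if $J=\infty$. Part (a) now follows from Theorems 2 and 4.

The intensity of $(X_i)$ is $\lambda s^{-\lambda-1}$, so $\mathbb E\Psi(t)=J|t|^\lambda$. Part (b) follows from (4) and Jensen's inequality.

Sufficiency in (c) follows from Theorem 1(c). Conversely, equivalence implies $J<\infty$ by (a). Applied to the rightmost point, it also shows that $F_s$ is equivalent to $F$ for almost every $s$. As before, $F$ is then equivalent to Lebesgue measure. □

Table 1 lists some cases.

**Table 1.** The tail indices for which $N_a$ determines $a$.

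| Error distribution | Determined if and only if |
|---|---|
| Finite Fisher information (normal, Student, Laplace, Gumbel) | $\xi\le1/2$ |
| Density proportional to $\exp(-\lvert y\rvert^\kappa)$, $0<\kappa<1/2$ | $\xi\le1/(1+2\kappa)$ |
| Pareto, exponential, uniform | $\xi\le1$ |
| Gamma with shape $\kappa<2$ | $\xi\le1/\kappa$ |
| No density | $\xi$ arbitrary |

In the first row $h^2(s)=O(s^2)$. In the third, $\sqrt f$ has bounded variation and a jump, so $h^2(s)$ is of exact order $|s|$ near zero. In the second and fourth rows the density of $\mu$ is of exact order $|\omega|^{-2-2\kappa}$ and $|\omega|^{-1-\kappa}$ at infinity. The Gumbel distribution and the cusp fall outside the criteria of Balkema and Embrechts (2018). For Pareto and Gamma errors the table shows that their sufficient conditions are necessary.

We now return to finite samples. A decreasingly ordered sample from the Pareto distribution with tail $s^{-\lambda}$ on $(1,\infty)$ may be written as $X_{i,n}=(U_{n+1}/U_i)^\xi$, $i\le n$. The quotients
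$$x_i=X_{i,n}/X_{1,n}=(U_1/U_i)^\xi$$
do not depend on $n$. Apply the estimator of Theorem 4 to the points $(x_i,Y_i)$ and divide the result by $X_{1,n}$. Call this estimator $a_n^*$. It uses neither $\xi$ nor $F$.

**Theorem 6.** *Let $\xi>0$, let $F$ be any distribution, and let $\ell$ be a loss as in Section 2.2. Then*
$$\mathbb E_a\,\ell\bigl(X_{1,n}(a_n^*-a)\bigr)\to\mathbb E\,\mathcal R(x,F).$$
*Every estimator $A$ based on the sample, even one that uses $\xi$ and $F$, satisfies*
$$\sup_a\mathbb E_a\,\ell\bigl(X_{1,n}(A-a)\bigr)\ge\mathbb E\,\mathcal R(x,F).$$
*If $J=\infty$, then $n^\xi(a_n^*-a)\to0$ in probability, uniformly in $a$. If $J<\infty$, no sequence of estimators has this property.*

**Proof.** Given $(U_i)$, the sample follows the regression with design $x$ and slope $aX_{1,n}$. The limit relation follows from Theorem 4, equivariance and bounded convergence.

Given $(U_i)$, the average of the risk of $A$ over $a\in[-T,T]$ is at least $\mathcal B_{TX_{1,n}}(x,F)$. Since $X_{1,n}\ge1=x_1$, Equation (7) bounds this below by $\mathcal R(x,F)-\mathbb E\min(1,|Y_1^*|/T)$. Take expectations and let $T\to\infty$.

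Finally, $X_{1,n}/n^\xi\to U_1^{-\xi}$ almost surely. By the proof of Theorem 5, $\mathcal R(x,F)$ is almost surely zero if $J=\infty$ and almost surely positive if $J<\infty$. □

## 8. Conclusions

For iid errors and a design with limit zero there are three possibilities. If $I<\infty$, the distribution of the infinite sample depends continuously on the slope. If $I=\infty$, the sample either determines the slope, or confines it to a null set without determining it. The last possibility occurs for some error distribution exactly when the design is thin. Pareto designs are thick, and for them one Sobolev norm settles the question.

Balkema and Embrechts (2018) noticed in a simulation that knowing the tail indices and the error distribution did not improve their estimate. Theorem 6 shows that for a bounded Lipschitz loss this holds in the limit for every error distribution, on the scale $n^{-\xi}$.

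Some questions remain. For a thin design and a given $F$ with $I=\infty$, we have no explicit criterion that separates the last two possibilities. When $J=\infty$, Theorem 6 shows that the rate $n^{-\xi}$ can be beaten, but not by how much. The estimator of Section 6 was designed for generality, and no claim is made about its performance for moderate sample sizes or for an unbounded loss.

## Appendix A. A Hidden Oscillation

This appendix proves Lemma 4.

### Appendix A.1. The Perturbation

Since the design is thin, $\sum x_i^2<\infty$, and there is a sequence of indices $N\to\infty$ along which
$$\theta=\frac1{Nx_N^2}\sum_{i>N}x_i^2\to0 .$$
All limits below are taken along this sequence. Let $M>0$ be a constant, to be chosen later, and put
$$\delta=|x_N|\,\theta^{1/4},\qquad \beta=\sqrt{M/N}.$$
Then $\delta\to0$ and $\beta\to0$. Since $Nx_N^2\le\sum x_i^2$, we also have
$$\frac\delta\beta\to0,\qquad \max_{i\le N}\frac\delta{|x_i|}=\theta^{1/4}\to0,\qquad \frac{\beta^2}{\delta^2}\sum_{i>N}x_i^2=M\sqrt\theta\to0. \tag{A1}$$

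Fix a smooth function $\chi$, not identically zero, with $0\le\chi\le1$ and support in $[0,1]$. Define
$$g(y)=\chi(y)\bigl(\cos(e^y/\delta)-m_\delta\bigr),\qquad \tilde f=f+\beta g,$$
where $m_\delta$ is chosen so that $\int g=0$. The frequency of $g$ varies with $y$. Hence $g$ is almost orthogonal to each of its shifts over many wavelengths.

Below, $C$ denotes constants which may depend on $f$, $\chi$, $\ell$ and the design, but not on $N$ or on the mesh $\tau$ introduced later.

**Lemma A1.** *For small $\delta$ we have $|g|\le2$ and $|g'|\le C/\delta$, and $\int g^2\to\frac12\int\chi^2$. For all $s$, and all $w\in C^1[0,1]$,*
$$\Bigl|\int g(y)f(y-s)\,dy\Bigr|\le C\delta,\qquad \Bigl|\int w(y)g(y)g(y-s)\,dy\Bigr|\le C\|w\|_{C^1}\min\Bigl(1,\frac\delta{|s|}\Bigr). \tag{A2}$$

**Proof.** If $v$ is $C^1$ with support in $[0,1]$, partial integration gives
$$\Bigl|\int v(y)\cos(\kappa e^y)\,dy\Bigr|\le\frac1{|\kappa|}\int(|v|+|v'|).$$
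Hence $m_\delta=O(\delta)$, and the statements on $g$, $g'$ and $\int g^2$ follow. The first bound in (A2) follows since $\int|f'|\le\sqrt{\mathrm{FI}(f)}$.

The second integral in (A2) vanishes for $|s|\ge1$. For $0<|s|<1$ write
$$2\cos(e^y/\delta)\cos(e^{y-s}/\delta)=\cos(\kappa_+e^y)+\cos(\kappa_-e^y),\qquad \kappa_\pm=(1\pm e^{-s})/\delta .$$
Here $|\kappa_\pm|\ge|s|/(2\delta)$, so partial integration applies again. The terms containing $m_\delta$ are $O(\delta\|w\|_{C^1})$. The integral is also trivially at most $4\|w\|_{C^1}$. □

For large $N$ we have $4\beta\le\min_{[-1,2]}f$. Then $\tilde f\ge f/2$ and
$$\mathrm{FI}(\tilde f)\le4\,\mathrm{FI}(f)+C\beta^2/\delta^2. \tag{A3}$$
So $\tilde f\in\mathcal S$, and part (a) of Lemma 4 holds for large $N$.

### Appendix A.2. Two Slopes Are Easy to Distinguish

Let $i\le N$, $|t|\ge1/k$ and $s=tx_i$. By (A1) and (A2), uniformly in $i$ and $t$,
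$$\int g(y)\bigl(\tilde f(y)-\tilde f(y-s)\bigr)dy=\beta\int g^2+O(\delta)+O(\beta k\theta^{1/4})=\beta\Bigl(\tfrac12\int\chi^2+o(1)\Bigr).$$
The left side is at most $2\|\tilde f-\tilde f(\cdot-s)\|_1\le4\sqrt2\,h_{\tilde f}(s)$. Hence, for large $N$,
$$\sum_{i\le N}h^2_{\tilde f}(tx_i)\ge cN\beta^2=cM,$$
where $c>0$ depends only on $\chi$. Choose $M=(k+1)/c$. This proves part (b).

### Appendix A.3. Intervals of Slopes Are Not

Call $(Y_1,\dots,Y_N)$ the head of the sample and the remaining observations the tail. Let $G$ be the distribution of the tail for slope zero and error density $\tilde f$. By (A1) and (A3), for $|a|\le T$,
$$\sum_{i>N}h^2_{\tilde f}(ax_i)\le\frac{T^2}8\,\mathrm{FI}(\tilde f)\sum_{i>N}x_i^2\to0 .$$
So under $\tilde f$ the distribution of the tail is within $o(1)$ of $G$ in total variation, uniformly in $|a|\le T$.

Divide $[-T,T]$ into intervals $K$ of equal length $\tau\le1/|x_1|$, and choose a point $a_K$ in each. For $a\in K$ consider three product distributions for the head, given by their $i$th marginal densities:
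$$\begin{aligned}
\tilde H_a:&\quad f(y-ax_i)+\beta g(y-ax_i),\\
Q_a:&\quad f(y-a_Kx_i)+\beta g(y-ax_i),\\
H_K:&\quad f(y-a_Kx_i).
\end{aligned}$$
The first is the true distribution under $\tilde f$. For large $N$ the second is a probability distribution too, since $|a-a_K||x_i|\le1$ and $4\beta\le\min_{[-1,2]}f$.

If $|e|\le\min(p,q)/2$, then $(\sqrt{p+e}-\sqrt{q+e})^2\le2(\sqrt p-\sqrt q)^2$. Therefore
$$\|\tilde H_a-Q_a\|\le2\sqrt{\Psi_f(a-a_K)}\le C\tau. \tag{A4}$$

Let $\bar Q_K$ be the average of $Q_a$ over $a\in K$. We compare it with $H_K$ by the second moment method (see Ingster and Suslina 2003). Since $\int g=0$, for $a,a'\in K$,
$$\int\frac{dQ_a}{dH_K}\frac{dQ_{a'}}{dH_K}\,dH_K=\prod_{i\le N}\Bigl(1+\beta^2\int\frac{g(y-ax_i)\,g(y-a'x_i)}{f(y-a_Kx_i)}\,dy\Bigr).$$
Shift the variable of integration by $ax_i$ and apply (A2) with $w(y)=1/f(y+(a-a_K)x_i)$ and $s=(a'-a)x_i$. The $C^1$ norms of these functions $w$ on $[0,1]$ are uniformly bounded. The factors in the product are positive, so by (A1) the product is at most
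$$\exp\Bigl(CM\min\bigl(1,\theta^{1/4}/|a-a'|\bigr)\Bigr).$$
This is bounded, and it tends to one for $a\ne a'$. Average over $K\times K$ to find that $\int(d\bar Q_K/dH_K-1)^2\,dH_K\to0$. Hence $\|\bar Q_K-H_K\|\to0$.

Combine this with (A4) and the estimate for the tail. If the slope is uniformly distributed on $K$ and the error density is $\tilde f$, the distribution of the whole sample is within $C\tau+o(1)$ of $H_K\otimes G$. If the error density is $f$ and $a\in K$, the distribution of the head is within $C\tau$ of $H_K$, by (4). Replacing $a$ by $a_K$ changes the loss by at most $L\tau$.

Now let $A$ be any estimator. In the model with density $f$, keep the head, replace the tail by an independent draw from $G$, and apply $A$. The Bayes risk of this randomized estimator is at least $\mathcal B_T(f)$. By the preceding paragraph it differs from the Bayes risk of $A$ under $\tilde f$ by at most $C\tau+o(1)$, uniformly in $A$. Thus
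$$\mathcal B_T(\tilde f)\ge\mathcal B_T(f)-C\tau-o(1).$$
Choose first $\tau$ small and then $N$ large. This proves part (c) and completes the proof of Lemma 4. □
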